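\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}

\title{A short convergence proof for the nonnegativity preserving algorithm
for multilinear systems with nonsingular $\M$-tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns multilinear systems whose coefficient tensor is a
nonsingular $\M$-tensor and whose right-hand side is nonnegative. Bai, He, Ling
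and Zhou designed a Newton-type algorithm for such systems and proved that its
iterates decrease to a nonnegative solution. We give a short, direct proof of
their theorem, with the same algorithm and the same hypotheses. One entrywise
bound on the Jacobian shows that the iterates stay feasible and that each
iteration lowers the sum of the coordinates by at least a fixed multiple of the
residual. The residuals are therefore summable. The proof quotes no result on
$\M$-tensors or $M$-matrices, and it also bounds the number of iterations needed
to reach a given tolerance.
\end{abstract}

\section{Introduction}\label{s1}

Let $m>2$ and $[n]:=\{1,\dots,n\}$. Write $\mathbb{T}_{m,n}$ for the set of real
tensors $\A=(a_{i_1\cdots i_m})$ with indices $i_1,\dots,i_m\in[n]$. Such a
tensor sends $x\in\R^n$ to the vector $\A x^{m-1}$ with components
\[
(\A x^{m-1})_i:=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
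\qquad i\in[n].
\]
The identity tensor $\mathcal I$ has entry $1$ where $i_1=\dots=i_m$ and entry
$0$ elsewhere, so that $(\mathcal I x^{m-1})_i=x_i^{m-1}$. In the sense of Qi
\cite{Qi} and Lim \cite{Lim}, $\lambda$ is an eigenvalue of $\A$ when
$\A x^{m-1}=\lambda\,\mathcal I x^{m-1}$ for some $x\neq0$. The largest modulus
of an eigenvalue is written $\rho(\A)$.

\begin{definition}[\cite{DQW,ZQZ}]\label{def}
A tensor of the form $\A=s\mathcal I-\B$ with $s>0$ and $\B\ge0$ is a
$\mathcal Z$-tensor. It is a nonsingular $\M$-tensor if $s$ and $\B$ can be chosen
with $s>\rho(\B)$.
\end{definition}

We consider the multilinear system
\begin{equation}\label{mle}
\A x^{m-1}=b,
\end{equation}
in which $\A\in\mathbb T_{m,n}$ is a nonsingular $\M$-tensor and $b\ge0$. Systems
of this kind come, for instance, from discretized differential equations
\cite{DW}. For $b>0$, Ding and Wei \cite{DW} proved that there is exactly one
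positive solution. It can be computed by their iterations, by the homotopy method
of Han \cite{Han}, or by the Newton-type method of He, Ling, Qi and Zhou
\cite{HLQZ}. When $b$ has zero components, nonnegative solutions still exist
\cite{GLQX}, but the situation is more delicate, as the following variant of an
example in \cite{GLQX} shows.

\begin{example}\label{ex}
Let $\A\in\mathbb T_{3,2}$ have the nonzero entries $a_{111}=a_{222}=1$ and
$a_{112}=-1$. This is a nonsingular $\M$-tensor, with $s=1$ and $\rho(\B)=0$, and
$\A x^2=(x_1^2-x_1x_2,\;x_2^2)^\top$. For $b=(0,1)^\top$, both $(0,1)^\top$ and
$(1,1)^\top$ solve \eqref{mle}. For $b=(1,0)^\top$, the only nonnegative solution
is $(1,0)^\top$, and the Jacobian is singular there.
\end{example}

Bai, He, Ling and Zhou \cite{BHLZ} introduced a nonnegativity preserving
algorithm that covers every $b\ge0$. It shrinks the coordinate with the largest
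residual, and takes a damped Newton step in the other coordinates with positive
residual. Their main result \cite[Lemma 3.4, Theorems 3.1 and 3.2]{BHLZ} says that
the algorithm is well defined and that its iterates decrease to a nonnegative
solution, which is positive wherever $b$ is. Their proof semi-symmetrizes $\A$,
quotes a lemma of Han and a characterization of nonsingular $M$-matrices, and
establishes the properties of one iteration in five lemmas. It then identifies the
limit by contradiction, through a study of the line search near that limit.

Other methods for $b\ge0$ include the monotone iteration of Li, Guan and Wang
\cite{LGW} and the Newton methods in \cite{LGX,LXG}. Guo \cite{Guo} gave short
proofs that splitting iterations converge to the minimal and maximal nonnegative
solutions. The proofs in \cite{Guo,LGW} pass to the limit in a fixed-point
recursion. They do not cover the algorithm of \cite{BHLZ}, whose index sets and
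step lengths depend discontinuously on the iterate. We know of no proof for that
algorithm other than the original one.

Here we derive the whole theorem from homogeneity and one inequality. Put
$F(x):=\A x^{m-1}-b$. On the box between $0$ and the starting point, the Jacobian
$F'(x)$ is entrywise at most a constant multiple of the identity matrix. This
bound controls the Newton direction, keeps the iterates feasible and gives the
positivity of the limit. It also shows that the residual is at most a constant
times the decrease of $\sum_i x_i$ in the next iteration. A telescoping sum then
replaces the analysis near the limit. No semi-symmetrization is needed, and no
result on structured tensors or matrices is quoted in the proof.

The individual tools are classical. Making a map order preserving by adding a
multiple of the identity is the standard device of the method of upper and lower
solutions \cite{Amann}; Saha and Tewari \cite{ST} use the same order property for
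coordinate descent. Bounding a backtracking step from below and summing the
decreases goes back to Armijo \cite{Armijo}, and the Neumann series is the textbook
way to invert an $M$-matrix \cite{BP}. We also keep two ideas from \cite{BHLZ},
with proofs included. One is to test the reduced Jacobian against the current
iterate. The other is to merge the two partial updates by off-diagonal
monotonicity, an argument familiar from the theory of $Z$-functions \cite{Tamir}.
Our contribution is the short route that these tools provide, and the resulting
estimate \eqref{sum}.

Section \ref{s2} proves the basic inequality, Section \ref{s3} states the
algorithm and proves the theorem, and Section \ref{s4} concludes. Since the
algorithm is unchanged, we refer to \cite{BHLZ} for numerical experiments.

As for notation, all inequalities between vectors, matrices or tensors are
entrywise. The $j$-th unit vector is $e_j$, and $E$ is the identity matrix of the
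appropriate size. For $I\subseteq[n]$, the symbols $x_I$ and $A_{II}$ stand for the
subvector and the principal submatrix indexed by $I$. We use the norms
$\|x\|_1=\sum_i|x_i|$ and $\|x\|_\infty=\max_i|x_i|$.

\section{Preliminaries}\label{s2}

Write $\A=s\mathcal I-\B$ with $s>0$ and $\B\ge0$. Fix a vector $x^0\ge0$, which
will be the starting point, and a number $L>0$ such that
\begin{equation}\label{L}
L\ge(m-1)\,s\,\|x^0\|_\infty^{m-2}.
\end{equation}

\begin{lemma}\label{basic}
If $0\le y\le x\le x^0$, then
\begin{align}
F'(x)&\le LE,\label{jac}\\
F(y)&\ge F(x)-L(x-y),\label{lip}\\
F(x)+b&\le Lx.\label{zero}
\end{align}
\end{lemma}

\begin{proof}
The Jacobian of $s\mathcal I x^{m-1}$ is diagonal, with entries
$(m-1)s\,x_i^{m-2}\le L$. The Jacobian of $\B x^{m-1}$ is nonnegative, because
$\B\ge0$ and $x\ge0$. This proves \eqref{jac} on the whole box $0\le x\le x^0$.
Hence
\[
F(x)-F(y)=\int_0^1F'\bigl(y+t(x-y)\bigr)(x-y)\,dt\le L(x-y),
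\]
which is \eqref{lip}. Since $F(0)=-b$, the case $y=0$ is \eqref{zero}.
\end{proof}

\section{Algorithm and Convergence Analysis}\label{s3}

Algorithm \ref{alg} is the algorithm of \cite{BHLZ}, with each backtracking loop
written in one line. Ties in Step 3 may be broken arbitrarily, and Steps 5 and 6
are skipped when $I$ is empty. If the algorithm stops, we continue the sequence
$\{x^k\}$ by repeating its last term.

\begin{algorithm}[!htbp]
\caption{(The nonnegativity preserving algorithm of \cite{BHLZ}).}\label{alg}
\begin{algorithmic}[1]
\STATE Take $\delta_1,\delta_2\in(0,1)$ and $x^0\ge0$ with $F(x^0)\ge0$.
Set $k:=0$.
\WHILE{$F(x^k)\neq0$}
\STATE Put $x:=x^k$. Pick $j$ with $F_j(x)=\max_iF_i(x)$, and put
$I:=\{i\neq j: F_i(x)>0\}$.
\STATE Let $u:=x-t\,x_je_j$, where $t$ is the first of
$1,\delta_1,\delta_1^2,\dots$ for which $F_j(u)\ge0$.
\STATE Let $d_I:=-\bigl([F'(x)]_{II}\bigr)^{-1}F_I(x)$, and $d_i:=0$ for
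$i\notin I$.
\STATE Let $v:=x+\lambda d$, where $\lambda$ is the first of
$1,\delta_2,\delta_2^2,\dots$ for which $F_I(v)\ge0$.
\STATE Set $x^{k+1}_j:=u_j$, $x^{k+1}_I:=v_I$, and $x^{k+1}_i:=x_i$ for all
other $i$. Increase $k$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{start}
The analysis applies to every starting point allowed by Step 1. Such points exist:
a nonsingular $\M$-tensor admits a vector $w>0$ with $\A w^{m-1}>0$ \cite{DQW}, and
every sufficiently large multiple of $w$ will do.
\end{remark}

We first examine a single iteration.

\begin{lemma}\label{step}
Suppose that $0\le x^k\le x^0$, $F(x^k)\ge0$ and $F(x^k)\ne0$. Then Steps 3--7 are
well defined, and
\begin{equation}\label{one}
0\le x^{k+1}\le x^k,\qquad F(x^{k+1})\ge0,\qquad
\|x^k\|_1-\|x^{k+1}\|_1\ge\frac{\delta_1}{L}\,\|F(x^k)\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
(i) \emph{The coordinate step.} By \eqref{zero} we have $0<F_j(x)\le Lx_j$, so
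$\tau:=F_j(x)/(Lx_j)$ lies in $(0,1]$. Every $t\in(0,\tau]$ passes the test in
Step 4, since \eqref{lip} gives
\[
F_j(x-t\,x_je_j)\ge F_j(x)-Lt\,x_j\ge0 .
\]
One of the numbers $1,\delta_1,\delta_1^2,\dots$ lies in $(\delta_1\tau,\tau]$, so
the search ends with $\delta_1\tau<t\le1$. Thus
\begin{equation}\label{drop}
0\le u\le x\qquad\text{and}\qquad
x_j-u_j\ge\delta_1\tau x_j=\frac{\delta_1}{L}\,\|F(x)\|_\infty .
\end{equation}

(ii) \emph{The Newton step.} Suppose $I\ne\emptyset$, and put $J:=[F'(x)]_{II}$ and
$f:=F_I(x)>0$. By \eqref{jac}, the matrix $N:=E-J/L$ is nonnegative and the
off-diagonal entries of $F'(x)$ are nonpositive. The latter fact and Euler's
identity for the homogeneous map $\A x^{m-1}$ give
\[
L(E-N)x_I=Jx_I\ge[F'(x)x]_I=(m-1)(f+b_I)\ge(m-1)f .
\]
Multiplying by $N^r\ge0$ and summing over $0\le r<R$, we obtain
\[
\frac{m-1}{L}\sum_{r=0}^{R-1}N^rf\le x_I-N^Rx_I\le x_I\qquad\text{for all }R\ge1.
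\]
As $f>0$, the nonnegative series $\sum_rN^r$ has bounded partial sums in every
entry. It therefore converges, and its sum is the inverse of $E-N=J/L$. So $J$ is
invertible and
\begin{equation}\label{newton}
0\le-d_I=J^{-1}f\le\frac{x_I}{m-1}.
\end{equation}
The search in Step 6 ends because $F_I(x)>0$ and $F$ is continuous, and
\eqref{newton} gives $0\le v\le x$.

(iii) \emph{The new iterate.} By (i) and (ii), $0\le x^{k+1}\le x$. Hence
$\|x\|_1-\|x^{k+1}\|_1\ge x_j-u_j$, and the last inequality in \eqref{one} follows
from \eqref{drop}. Given $i\in[n]$, let $z:=u$ if $i=j$, let $z:=v$ if $i\in I$,
and let $z:=x$ otherwise. In each case $x^{k+1}\le z\le x$, $x^{k+1}_i=z_i$ and
$F_i(z)\ge0$. So \eqref{lip} gives $F_i(x^{k+1})\ge F_i(z)\ge0$.
\end{proof}

The main theorem of \cite{BHLZ} now follows by summation, together with two
explicit bounds.

\begin{theorem}\label{main}
Let $\A\in\mathbb T_{m,n}$ be a nonsingular $\M$-tensor and let $b\ge0$. For all
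$\delta_1,\delta_2\in(0,1)$ and every $x^0\ge0$ with $F(x^0)\ge0$, Algorithm
\ref{alg} is well defined. Its iterates satisfy $0\le x^{k+1}\le x^k$ and
$F(x^k)\ge0$ for all $k$. They converge to a nonnegative solution $x^*$ of
\eqref{mle}, and $x^*_i>0$ whenever $b_i>0$. More precisely, with $L$ as in
\eqref{L},
\begin{equation}\label{sum}
\sum_{k=0}^\infty\|F(x^k)\|_\infty\le\frac{L}{\delta_1}\,\|x^0\|_1
\qquad\text{and}\qquad x^*\ge\frac bL .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{step} and induction, the algorithm is well defined and \eqref{one}
holds for all $k$ (trivially so once the algorithm has stopped). Being decreasing
and nonnegative, $\{x^k\}$ has a limit $x^*\ge0$. Summing the last inequality in
\eqref{one} over $k$ gives the first bound in \eqref{sum}. Thus $F(x^k)\to0$, and
$F(x^*)=0$ by continuity. At $x=x^*$, inequality \eqref{zero} now reads
$b\le Lx^*$.
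\end{proof}

\begin{remark}
By \eqref{sum}, for any $\varepsilon>0$ the algorithm reaches
$\|F(x^k)\|_\infty\le\varepsilon$ after at most
$L\|x^0\|_1/(\delta_1\varepsilon)$ iterations. This bound does not depend on
$\delta_2$, and it holds even when $F'(x^*)$ is singular.
\end{remark}

\begin{remark}
Two further properties recorded in \cite[Lemmas 3.4 and 3.5]{BHLZ} can be read off
as well. First, $x^{k+1}_I\ge\frac{m-2}{m-1}\,x^k_I>0$ by \eqref{newton} and
\eqref{zero}. Second, if $x^k_i=0$, then for every $\ell\ge k$ we have
$x^\ell_i=0$ and $0\le F_i(x^\ell)\le Lx^\ell_i=0$.
\end{remark}

\begin{remark}
The condition $s>\rho(\B)$ served only to supply a starting point in Remark
\ref{start}. Theorem \ref{main} therefore holds for every $\mathcal Z$-tensor that
admits one. The existence of a nonnegative solution in this generality is known;
see \cite[Theorem 1]{Guo}.
\end{remark}

\section{Conclusion}\label{s4}

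We have reproved the convergence theorem of Bai, He, Ling and Zhou from the bound
$F'(x)\le LE$ and Euler's identity. The proof separates the roles of the two parts
of the algorithm. The coordinate step alone makes the residuals summable, while the
Newton step only has to keep the iterates feasible and decreasing. For this reason
the estimate \eqref{sum} takes no account of the progress made by the Newton step,
and it does not establish the linear rate observed numerically in \cite{BHLZ}.

\end{document}
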